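# Exact Finite Abstractions of Almost All Stable Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable continuous-time linear system that starts in a polytope and is observed through finitely many rational polyhedral regions, which may meet at the equilibrium. We prove that, in every dimension and for every choice of regions, there is an open set of Hurwitz matrices of full measure for which the untimed words of the system are exactly the words of a finite transition system. No neighborhood of the equilibrium is removed, and no trajectory is discarded. On this set the language is locally constant, and for rational matrices the abstraction can be computed, so that Linear Temporal Logic formulas can be verified exactly over unbounded time. No conjecture from number theory is used. Examples show that the result fails for bisimulations, in discrete time, without stability, and for some exceptional Hurwitz matrices.

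## 1. Introduction

Model checking can be applied to a dynamical system once the system has been replaced by a finite model. If the model has exactly the observable behaviors of the system, then both its proofs and its counterexamples are valid. A basic question is how common such exact models are, and linear systems are the first case to settle.

Ding, Lazar and Belta (2012) used polyhedral Lyapunov functions to construct finite bisimulations of stable discrete-time linear systems, and Aydin Gol et al. (2012) treated switched systems. These constructions stop observing a trajectory when it enters a target set around the origin, which bounds the time horizon. The first paper leaves continuous time as future work.

In this paper we treat continuous time, and we use no target set. Two difficulties then appear. First, a trajectory can graze facets and pass through lower-dimensional faces at several different times, so that the existence of a word depends on a system of transcendental equations. Second, a trajectory can follow each of several oscillating modes for arbitrarily many turns, so that a finite bisimulation need not exist. We show that, for any fixed regions and almost every Hurwitz matrix, the *language* of the system is nevertheless that of a finite transition system.

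Our approach is to prove an exact shadowing property: for such a matrix, a smooth curve that nearly solves the differential equation has the same word as a true solution. The main step is a transversality theorem in which only the matrix is varied. It rests on the observation that moving the eigenvalues multiplies solutions by the time variable. Once shadowing is known, the abstraction can be assembled from polynomial curves.

This work is related to that of Lafferriere, Pappas and Sastry (2000), whose finite bisimulations cover linear systems with real spectrum and some with purely imaginary spectrum. The algorithms of Lafferriere, Pappas and Yovine (2001) apply to nilpotent matrices and to diagonalizable matrices with spectrum in $\mathbb Q$ or in $i\mathbb Q$, which form a null set. Chonev, Ouaknine and Worrell (2016) decide bounded-time reachability of a hyperplane under Schanuel's conjecture, and they identify Diophantine obstacles for unbounded time. We do not decide those problems on all instances. Approximate abstractions, such as those of Pola, Girard and Tabuada (2008) and Liu (2017), apply to more systems but leave a gap between the system and its model. Sloth and Wisniewski (2010) obtain complete abstractions for partitions built from Lyapunov functions, whereas our regions are prescribed.

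The closest regularity result we know is due to Akshay et al. (2016). They show that the language of a discrete-time Markov chain, started from a set of distributions, is effectively regular when the eigenvalues are distinct positive reals. Here any number of oscillating modes is allowed.

Sec. 2 collects the tools and Sec. 3 states the results. Transversality is proved in Sec. 4 and shadowing in Sec. 5. The abstraction is built in Sec. 6. Sec. 7 treats verification and the role of the assumptions, and Sec. 8 concludes.

## 2. Preliminaries

A *semi-linear* set is a Boolean combination of half-spaces. A matrix is *Hurwitz* if its eigenvalues have negative real parts. *Smooth* means $C^\infty$. The letters $p,q$ denote real polynomials in one variable of degree less than $n$, and $|p|$ is the largest modulus of a coefficient.

### 2.1 Transition systems and words

**Definition 2.1.** A transition system (TS) consists of a set of states, a subset of initial states, a transition relation, and an observation map from states to $2^\Pi$, where $\Pi$ is finite. Its *language* is the set of observation sequences along infinite paths from initial states.

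**Definition 2.2.** Let $h:\mathbb R^n\to2^\Pi$. Let $x:[0,\infty)\to\mathbb R^n$ be a curve such that $h\circ x$ changes finitely often on bounded intervals. The *word* of $x$ lists the values of $h\circ x$ on its successive maximal intervals of constancy, including those that are single points. If the list is finite, its last letter is repeated forever. A curve on a compact interval has a finite word, defined without this repetition.

### 2.2 Definable sets and differential inclusions

The first-order theory of the real field is decidable by Tarski's theorem (Basu, Pollack and Roy, 2006).

*Definable* will mean definable in $\mathbb R_{\rm an}$, the real field with all analytic functions restricted to compact boxes. A definable set of positive measure contains a ball, and a definable family of nonempty sets has a definable selection (van den Dries and Miller, 1996). We also need Puiseux's theorem with parameters (Pawłucki, 1984), combined here with analytic cell decomposition.

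**Theorem 2.1.** *Let $U$ be an open ball and let $\phi:U\times(0,1)\to\mathbb R^l$ be bounded and definable. There are an open ball $U'\subseteq U$, a number $\varepsilon>0$ and an integer $k\ge1$ such that $(a,s)\mapsto\phi(a,s^k)$ extends analytically from $U'\times(0,\varepsilon)$ to $U'\times(-\varepsilon,\varepsilon)$.*

The next result is the standard existence theorem for differential inclusions (Aubin and Cellina, 1984, Ch. 2).

**Theorem 2.2.** *Let $F$ be a set-valued map on $[0,1]\times\{q\in\mathbb R^n:|q|\le2\rho\}$ with closed graph and nonempty convex values in $\{|p|\le\rho\}$. Then some Lipschitz function $q$ on $[0,1]$ satisfies $q(0)=0$ and $q'(s)\in F(s,q(s))$ almost everywhere.*

## 3. Problem formulation

We consider the system
$$\dot x=Ax,\qquad x(0)\in\mathcal X,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz and $\mathcal X$ is a polytope with the origin in its interior. A *trajectory* is any solution of $\dot x=Ax$ on $[0,\infty)$.

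We are given semi-linear regions $\{\mathcal R_\pi\}_{\pi\in\Pi}$. They may overlap, have any dimension, and touch the origin. The regions and $\mathcal X$ are described with rational coefficients. We put $h(\xi)=\{\pi:\xi\in\mathcal R_\pi\}$. Trajectories are analytic, so they have words. We write $\mathcal L(A)$ for the set of words of trajectories starting in $\mathcal X$.

**Example 3.1.** Let $n=3$, and let $A$ have a real eigenvalue $\lambda$ and a non-real pair $\sigma\pm i\omega$ with $\sigma<\lambda<0$. Take the single region $\{c^{\mathsf T}\xi>0\}$, with $(c^{\mathsf T},A)$ observable. The outputs are the functions $ae^{\lambda t}+be^{\sigma t}\cos(\omega t+\varphi)$. Hence $\mathcal L(A)$ consists of all two-letter words that alternate until they become constant, or alternate forever. This is the language of a TS with four states.

On the other hand, $\mathcal L(A)$ is infinite, so no finite partition of $\mathcal X$ has a single word in each cell. Thus no finite bisimulation preserves the words, and this happens on an open set of matrices.

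The example leads us to ask for language equivalence, which is all that linear-time verification requires.

**Problem 3.1.** Given (1) and the regions, find a finite TS with language $\mathcal L(A)$.

**Theorem 3.1.** *For every $n$, $\mathcal X$ and $\{\mathcal R_\pi\}$ there is an open set $\mathcal G$ of Hurwitz matrices, containing Lebesgue-almost every Hurwitz matrix, with the following properties.*

1. *For every $A\in\mathcal G$, Prob. 3.1 has a solution.*
2. *The map $A\mapsto\mathcal L(A)$ is locally constant on $\mathcal G$.*
3. *A single algorithm, given $\mathcal X$, the regions and a rational Hurwitz matrix $A$, halts if $A\in\mathcal G$. Whenever it halts, it returns a solution to Prob. 3.1.*

Fix rational affine functions $f_i(\xi)=c_i^{\mathsf T}\xi-b_i$, $1\le i\le m$, which define distinct hyperplanes and whose signs determine membership in $\mathcal X$ and in each region. We call $i$ *central* if $b_i=0$. Let $\operatorname{sg}(\xi)\in\{-,0,+\}^m$ be the vector of signs of the $f_i(\xi)$.

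**Definition 3.1.** Curves $x$ and $y$ are *equivalent* if $\operatorname{sg}x(t)=\operatorname{sg}y(\varphi(t))$ for all $t$, for some increasing homeomorphism $\varphi$ of $[0,\infty)$. An *$(r,\eta)$-pseudo-trajectory* of $A$ is a smooth curve $x:[0,\infty)\to\mathbb R^n\setminus\{0\}$ whose *defect* $e=\dot x-Ax$ satisfies $|e^{(k)}(t)|\le\eta|x(t)|$ for all $t$ and $0\le k\le r$.

Equivalent curves have the same word, and if one starts in $\mathcal X$ then so does the other. A change of norm only rescales $\eta$.

**Theorem 3.2.** *Every matrix in $\mathcal G$ has a neighborhood $U$, an integer $r$ and a number $\eta>0$ with the following property. For each $A\in U$, every $(r,\eta)$-pseudo-trajectory of $A$ starting in $\mathcal X$ is equivalent to a trajectory of $A$.*

Both theorems are proved in Sec. 6. We now fix the conventions used in the proofs. Let $\mathcal N$ be the set of Hurwitz matrices such that:

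- (G1) the eigenvalues are simple, and only conjugate eigenvalues share a real part;
- (G2) $c_i^{\mathsf T}v\ne0$ for all $i$ and all complex eigenvectors $v$;
- (G3) any two central $f_i$ are linearly independent on the invariant plane of each non-real eigenvalue.

This set is open and semi-algebraic. It is dense among Hurwitz matrices, because (G1) is a dense condition and a generic conjugation then gives (G2) and (G3). Hence it has full measure. For an integer $\Lambda$, let $\mathcal N_\Lambda$ be the open set of matrices of Frobenius norm less than $\Lambda$ whose distance from the complement of $\mathcal N$ exceeds $1/\Lambda$.

We work with a fixed $\Lambda$ and $A\in\mathcal N_\Lambda$. A *constant* is a positive number depending only on $\mathcal X$, the $f_i$, $\Lambda$, and any parameters shown as subscripts. The symbols $C,C_T,C_r$ denote constants that may increase from line to line. All constants are computable: they come from explicit estimates and from bounds on semi-algebraic functions over the compact closure of $\mathcal N_\Lambda$, which Tarski's theorem provides.

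Write $\mathbb R^n=E_1\oplus\dots\oplus E_d$ as a sum of invariant lines and planes, called *modes*. Let $\lambda_j$ be an eigenvalue on $E_j$, and order the real parts as $\sigma_1<\dots<\sigma_d<0$. Let $\gamma$ be a constant smaller than all the gaps $\sigma_{j+1}-\sigma_j$. The component of $\xi$ in $E_j$ is $\xi_j$.

A unit left eigenvector $\nu_j$ identifies $E_j$ with $\mathbb R$ or $\mathbb C$, on which $A$ acts by $\lambda_j$. From now on we use the norm $|\xi|=C_0\max_j|\nu_j\xi|$, for which
$$|\xi|=\max_j|\xi_j|,\qquad |e^{At}\xi_j|=e^{\sigma_jt}|\xi_j|.$$
It is continuous and semi-algebraic in $(A,\xi)$, and it is equivalent to the Euclidean norm up to constants. We choose the constant $C_0$ so that $|c_i^{\mathsf T}\xi|\le|\xi|$ for all $i$, and
$$|c_i^{\mathsf T}\xi|\le|b_i|/2\quad\text{if } |\xi|\le2\text{ and } i\text{ is not central}.\tag{2}$$
Thus positive scaling within the ball $\{|\xi|\le2\}$ preserves sign vectors. Fix a constant $R\geq 1$ with $\mathcal X\subseteq\{|\xi|\le R\}$. Let $\mathcal Y$ be the set of trajectories with $1/2\le|y(0)|\le2R$.

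## 4. Transversality on a bounded horizon

We first describe the variations of a curve that preserve its signs up to a change of time.

**Definition 4.1.** Let $x$ be a $C^1$ curve and $g$ a continuous curve on an interval $I$. We denote by $N_x(g)\in[0,\infty]$ the least $K$ for which there is a $K$-Lipschitz function $\tau:I\to[-K,K]$, zero at the left endpoint of $I$, with
$$|c_i^{\mathsf T}(g-\tau\dot x)|\le K|f_i(x)|\quad\text{on } I,\text{ for all } i.\tag{3}$$

By the Arzelà–Ascoli theorem the least $K$ exists, and $N_x(g)$ is lower semicontinuous under locally uniform convergence of $(x,\dot x,g)$. The function $N_x$ is subadditive and absolutely homogeneous. Replacing $\tau$ by $\chi\tau$ shows that, for scalar functions $\chi$,
$$N_x(\chi g)\le(\sup|\chi|+\operatorname{Lip}\chi)\,N_x(g).\tag{4}$$

**Remark 4.1.** The condition $N_x(g)\le K$ can be stated without quantifying over functions. Let $J(t)$ be the compact interval of values of $\tau(t)$ allowed by the pointwise constraints. A $K$-Lipschitz selection exists if and only if all $J(t)$ are nonempty and $\operatorname{dist}(J(t),J(t'))\le K|t-t'|$ for all $t,t'$. Indeed, $\tau(t)=\sup_{t'}(\min J(t')-K|t-t'|)$ is then such a selection.

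In this section $I=[0,T]$ for an integer $T\ge2$, and $\|g\|_r=\max_{k\le r}\sup_I|g^{(k)}|$. The next proposition reduces questions about $N_x$ to finite dimension.

**Proposition 4.1.** *There are constants $r=r_T\geq 2$, $\delta_T$ and $C_T$ with the following property. Suppose that $\|x-y\|_r\le\delta_T$ for some $y\in\mathcal Y$. Then there are $r$ nodes in $I$, counted with multiplicity, whose Hermite interpolation operator $H_x$ satisfies*
$$\|H_xg\|_r\le C_T\|g\|_r,\qquad |g-H_xg|+|(g-H_xg)'|\le C_T\|g\|_r\,|f_i(x)|\tag{5}$$
*on $I$, for all $g\in C^r$ and all $i$. Moreover, some $t\in[1,2]$ satisfies $|f_i(x(t))|\ge1/C_T$ for all $i$.*

**Proof.** By (G1), (G2) and the invertibility of $A$, the rows $c_i^{\mathsf T}A^k$, $1\le k\le n$, form a basis. Hence, for small $\delta_T$, we can cut $I$ into a constant number of pieces of length at most one with the following property. On each piece and for each $i$, the function $F=f_i\circ x$ satisfies $|F^{(k)}|\ge\kappa_T$ for some $k\in\{1,\dots,n\}$.

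Let $Z$ consist of the endpoints of the pieces and the zeros of $F,\dots,F^{(k-1)}$, over all pieces and all $i$. Rolle's theorem bounds $|Z|$ by a constant, and we add points so that $|Z|$ equals this constant.

Let $\rho=\operatorname{dist}(t,Z)>0$. On $(t-\rho,t+\rho)$ each of $F,\dots,F^{(k)}$ has constant sign. For $j<k$, the value $|F^{(j)}(u)|$ is therefore at least the integral of $|F^{(j+1)}|$ between $u$ and one of the two endpoints. Downward induction gives
$$|F^{(j)}(u)|\ge\kappa_T\frac{(\rho-|u-t|)^{k-j}}{(k-j)!}.$$
In particular $|f_i(x(t))|\ge\kappa_T\rho^n/n!$. This proves the last assertion.

Give each point of $Z$ multiplicity $n+1$, and put $r=(n+1)|Z|$. A divided difference of order $k$ is bounded by $\|g\|_k/k!$, whatever the spacing of the nodes. Newton's formula thus gives the first inequality in (5). Since $g-H_xg$ and its first $n$ derivatives vanish on $Z$, Taylor's formula gives the second. ∎

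For a trajectory $y$, the curves $p(A)y$ are trajectories as well. We measure how well they compensate for arbitrary variations of $x$ by
$$\Gamma(x,y)=\sup_{\|g\|_r\le1}\ \min_p\ \big(|p|+N_x(g-p(A)y)\big).$$
This formula makes sense for any $C^r$ curve $y$. Let $\mathcal P$ be the space of polynomial curves of degree less than $r$. Define $\Gamma^0$ in the same way as $\Gamma$, with $g$ restricted to $\mathcal P$.

**Proposition 4.2.**

1. *Suppose that every $g\in C^r$ can be written as $g=p(A)y+u+e$, with $|p|+N_x(u)\le K\|g\|_r$ and $\|e\|_r\le\|g\|_r/2$. Then $\Gamma(x,y)\le2K$. In particular, a bound $\Gamma\le K$ becomes at worst $\Gamma\le2K$ when $(A,y)$ is replaced by a pair $(A',y')$ with $\|p(A)y-p(A')y'\|_r\le|p|/(2K)$ for all $p$.*
2. *If $x$ is as in Prop. 4.1, then $\Gamma(x,z)\le C_T(1+\Gamma^0(x,z))$ for every $z\in C^r$.*
3. *If $x$ is as in Prop. 4.1 and $\|x-z\|_r\le1/(2C_T)$, then $\tilde x=z+H_x(x-z)$ has the same sign vector as $x$ at every time, and $N_x\le2N_{\tilde x}$.*

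**Proof.** For item 1, apply the decomposition repeatedly to the remainder, sum the geometric series, and use lower semicontinuity. For item 2, write $g=H_xg+(g-H_xg)$ and apply (5), with $\tau=0$ for the second term. For item 3, (5) applied to $x-z$ gives $|x-\tilde x|+|\dot x-\dot{\tilde x}|\le|f_i(x)|/2$ for all $i$. This proves the claim on signs. It also turns (3) for $\tilde x$ into (3) for $x$ with constant $2K$. ∎

**Definition 4.2.** The matrix $A$ is *$(T,K)$-transversal* if $\Gamma(x,y)\le K$ whenever $y\in\mathcal Y$ and $\|x-y\|_r\le1/K$.

The following proposition is the core of the paper. Its first step builds a Lipschitz vector field from the motion of complex roots, an idea from Lipschitz equisingularity theory (Mostowski, 1985).

**Proposition 4.3.** *For each $T$, almost every $A\in\mathcal N_\Lambda$ is $(T,K)$-transversal for some $K$.*

**Proof.** By items 2 and 3 of Prop. 4.2, with $z=y$, it suffices that $\Gamma^0(y+P,y)$ be bounded over $y\in\mathcal Y$ and sufficiently small $P\in\mathcal P$. By Remark 4.1, the set of matrices for which this fails is definable. Suppose that it has positive measure. Then it contains an open ball $U$.

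For $A\in U$ and $0<s<1$, select definably a trajectory $y(A,s)=e^{At}\xi(A,s)\in\mathcal Y$ and a curve $P(A,s)\in\mathcal P$ such that $x(A,s)=y(A,s)+P(A,s)$ satisfies
$$\|P(A,s)\|_r\le s,\qquad\Gamma^0(x(A,s),y(A,s))>1/s.\tag{6}$$
We may shrink $U$, shrink the range of $s$, and replace $s$ by a power of $s$, without affecting (6). By Theorem 2.1 we may therefore assume that $\xi$ and $P$ are analytic up to and including $s=0$. Then $P(A,0)=0$ and $\xi(A,0)\ne0$. We may also assume that the set $S=\{j:\xi(A,0)_j\ne0\}$ is the same for all $A\in U$. We write $\partial_B$ for the derivative with respect to $A$ in the direction of a matrix $B$.

*Step 1. After further shrinking, for each $A\in U$ and each $B$,*
$$N_{x(A,s)}\big(\partial_Bx(A,s)\big)=O(1)\quad\text{as } s\to0.\tag{7}$$

The functions $F_i(A,s,t)=f_i(x(A,s)(t))$ are entire in $t$. By (G2), $F_i(A,0,\cdot)$ is not identically zero. Choose $A_0\in U$ and a complex disc containing $I$ whose boundary contains no zero of any $F_i(A_0,0,\cdot)$. For $(A,s)$ near $(A_0,0)$, Weierstrass preparation gives
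$$F_i=u_i\prod_k(t-\rho_{ik}(A,s)),$$
where $u_i$ is analytic in all variables and has no zero on the closed disc.

The roots, listed in lexicographic order, are bounded definable functions. By Theorem 2.1 we may assume that they too are analytic up to $s=0$. Add the constant function $0$ to the list of roots. A difference $\rho-\rho'$ of two members of the list is either identically zero or, after shrinking, a power of $s$ times a nowhere vanishing analytic function. In both cases
$$|\partial_B(\rho-\rho')|=O(|\rho-\rho'|)\quad\text{as } s\to0.$$
So the assignment $\rho\mapsto-\partial_B\rho$ is well defined and Lipschitz on the finite set of roots, uniformly in $s$. Extend its real and imaginary parts to obtain a uniformly Lipschitz function $\hat\tau$ on $\mathbb C$. It satisfies $\hat\tau(0)=0$. Away from the roots,
$$\frac{\partial_BF_i-\hat\tau\,\partial_tF_i}{F_i}=\frac{\partial_Bu_i-\hat\tau\,\partial_tu_i}{u_i}+\sum_k\frac{\hat\tau(\rho_{ik})-\hat\tau(t)}{t-\rho_{ik}}.$$
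The right side is bounded on $I$, uniformly in $s$. Taking real parts and using continuity at the roots, we obtain (3) with $\tau=\operatorname{Re}\hat\tau$. This proves (7).

*Step 2. A space of limits.* Fix $A\in U$ and a sequence $s_k\to0$. Put $x_k=x(A,s_k)$, $y_k=y(A,s_k)$ and $y=y(A,0)$. Passing to a subsequence, we may assume that the operators $H_{x_k}$ are defined and that their nodes converge. Let $H_\infty$ be Hermite interpolation at the limit nodes. Divided differences are continuous in the nodes, so $H_{x_k}g\to H_\infty g$ for each $g\in C^r$.

Let $M$ be the set of limits in $C^r$ of sequences $(u_k)$ with $\sup_kN_{x_k}(u_k)<\infty$. It is a vector space, and by (4) it is closed under multiplication by $t$. It contains $\ker H_\infty$ by (5), and it contains every $\partial_By$ by (7).

Let $V=\{p(A)y\}$. Since the eigenvalues are simple, $V$ is the space of all trajectories starting in $E_S=\bigoplus_{j\in S}E_j$. We claim that $W=M+V$ is all of $C^r$.

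First take $B=p(A)$. For small $\varepsilon$, the matrix $A+\varepsilon B$ has the same modes as $A$. Hence $\partial_B\xi(A,0)\in E_S$, and
$$\partial_By=t\,p(A)y+e^{At}\partial_B\xi(A,0)\in t\,p(A)y+V.$$
Thus $tV\subseteq W$. It follows that $W$ is closed under multiplication by $t$.

Next take $B=GA-AG$ for any matrix $G$. This is the velocity at $\varepsilon=0$ of $A_\varepsilon=e^{\varepsilon G}Ae^{-\varepsilon G}$. We have $e^{-\varepsilon G}y(A_\varepsilon,0)\in V$, and differentiation gives $\partial_By-Gy\in V$. Hence $Gy\in W$. Consequently $G(t)y(t)$ lies in $W$ for every polynomial matrix $G(t)$.

Since $y$ never vanishes, any $g\in C^r$ equals $G(t)y(t)$ for a matrix function $G$ of class $C^r$. Then $(H_\infty G)y\in W$, and $(G-H_\infty G)y\in\ker H_\infty$ by the Leibniz rule. This proves the claim.

*Step 3. The contradiction.* Apply the claim to a basis of $\mathcal P$, and use $y_k\to y$. Every $g\in\mathcal P$ can then be written as $p(A)y_k+u+e$, with
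$$|p|+N_{x_k}(u)=O(\|g\|_r),\qquad\|e\|_r=o(\|g\|_r),$$
uniformly in $g$ as $k\to\infty$. By (5), the same holds for every $g\in C^r$. Item 1 of Prop. 4.2 shows that $\Gamma(x_k,y_k)$ is bounded for large $k$, which contradicts (6). ∎

**Proposition 4.4.** *If $A$ is $(T,K)$-transversal, then all nearby matrices are $(T,4K)$-transversal. Moreover, there are an integer constant $C_T^*$ and a condition $\mathtt{Test}(T,K)$, decidable for rational $A$ and integer $K\ge1$, such that*
$$(T,K)\text{-transversal}\ \Longrightarrow\ \mathtt{Test}(T,K)\ \Longrightarrow\ (T,C_T^*K)\text{-transversal}.$$

**Proof.** The norm and the compact family $\mathcal Y$ vary continuously with $A$. The first assertion thus follows from item 1 of Prop. 4.2.

For the second, take $C_T^*$ large and put $\varepsilon=1/(C_T^*K)$. Let $\bar y$ be the Taylor polynomial of $y$, of a degree so high that $\|y-\bar y\|_r\le\varepsilon$ for all $y\in\mathcal Y$. The test is
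$$\Gamma^0(\bar y+P,\bar y)\le2K\quad\text{for all } y\in\mathcal Y\text{ and all } P\in\mathcal P\text{ with }\|P\|_r\le1/(2K).$$
By Remark 4.1 this is a sentence about the real field, so it is decidable. The first implication follows from item 1 of Prop. 4.2.

Conversely, suppose that the test holds and $\|x-y\|_r\le\varepsilon$. The curve $P=H_x(x-\bar y)$ has norm at most $2C_T\varepsilon\le1/(2K)$. Items 3, 2 and 1 of Prop. 4.2 give, in turn, $\Gamma^0(x,\bar y)\le4K$, $\Gamma(x,\bar y)\le5C_TK$, and $\Gamma(x,y)\le10C_TK\le C_T^*K$. ∎

## 5. Shadowing on the unbounded horizon

We now work on $[0,\infty)$, with the relative norms
$$\|g\|_{r,y}=\max_{k\le r}\ \sup_{t\ge0}\frac{|g^{(k)}(t)|}{|y(t)|}.$$
We first show that transversality on $n$ suitable horizons controls the whole half-line.

**Proposition 5.1.** *There are an integer constant $T_0$ and a computable integer function $\Theta$, depending on $\Lambda$, with the following property. Suppose that $A$ is $(T_k,K_k)$-transversal for $0\le k<n$, where the $K_k$ are positive integers and $T_{k+1}=\Theta(T_k,K_k)$. Then there are $r$ and $K$, computable from $\Lambda,K_0,\dots,K_{n-1}$, such that*
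$$\min_p\big(|p|+N_x(g-p(A)y)\big)\le K\|g\|_{r,y}\tag{8}$$
*for all $g\in C^r$, all $y\in\mathcal Y$, and all smooth $x$ with $\|x-y\|_{r,y}\le1/K$.*

**Proof.** Call mode $j$ *dominant* at time $t$ if $|y_j(t)|=|y(t)|$. For the nonzero components, the functions $\log|y_j(t)|$ are affine, with slopes increasing in $j$. Hence the dominant index increases, and it switches at most $n-1$ times. Let $\Omega$ consist of $0$ and the switching times.

*Step 1. Times far from $\Omega$.* Call $t$ *quiet* if $\operatorname{dist}(t,\Omega)\ge L$, where $L\geq 1$ is a large constant. At such a time, every non-dominant component has norm at most $e^{-\gamma L}|y(t)|$.

By (G2) and (G3), a unit vector $v$ in a mode lies on at most one central hyperplane, and $Av$ is then transverse to that hyperplane. For $L$ and $K$ large there is therefore a constant $\kappa$ such that, at quiet times:

- $|y|\le1$ and $|x|\le2$;
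- at most one central $i$ satisfies $|f_i(x)|\le2\kappa|y|$;
- for this $i$, we have $|c_i^{\mathsf T}\dot x|\ge\kappa|y|$.

We deduce that
$$N_x(w)\le C\|w\|_{1,y}\quad\text{if } w\in C^1\text{ vanishes at all non-quiet times}.\tag{9}$$
To see this, take a smooth function $\psi$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. At quiet times put
$$\tau=\sum_{i\text{ central}}\psi\Big(\frac{f_i(x)}{\kappa|y|}\Big)\frac{c_i^{\mathsf T}w}{c_i^{\mathsf T}\dot x},$$
and put $\tau=0$ elsewhere. Since $\log|y|$ is Lipschitz, the supremum and Lipschitz constant of $\tau$ are at most $C\|w\|_{1,y}$. If $i$ is central and $|f_i(x)|\le\kappa|y|$, the left side of (3) is zero. In all other cases it is at most $C\|w\|_{1,y}|y|$, while $|y|\le C|f_i(x)|$. This proves (9).

*Step 2. Choice of a horizon.* Take $T_0\ge4L+4$, and put $\ell_k=T_k/(2n)$. We will choose $\Theta$ so that $\ell_{k+1}\ge2T_k$. There are at most $n-1$ gaps between consecutive points of $\Omega$. Hence, for some $k<n$, no gap has length in $(\ell_k,\ell_{k+1}]$. Fix this $k$, which depends only on $y$, and write $T=T_k$ and $\ell=\ell_{k+1}$.

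The set $\Omega$ splits into consecutive clusters $\Omega_0\ni0,\Omega_1,\dots$ of diameter less than $T/2$, separated by more than $\ell$. Choose disjoint intervals $I_a$ of length $T$, with $I_0=[0,T]$, such that $I_a$ contains all $t\geq 0$ within distance $L+1$ of $\Omega_a$.

Let $j_a$ be the dominant index just after $\Omega_a$, and put $j_{-1}=1$. Comparing components across the adjacent gaps gives
$$|y_l|\le e^{-\gamma(\ell-T)}|y|\quad\text{on } I_a,\text{ for } l\notin[j_{a-1},j_a].\tag{10}$$

*Step 3. Patching.* Let $\|g\|_{r_T,y}\le1$. Transversality gives polynomials $p_a$ with
$$|p_a|+N_x(g-p_a(A)y)\le3K_k\quad\text{on } I_a.$$
For $a\ge1$, we apply it after shifting time and dividing $x,y,g$ by the value of $|y|$ at the left end of $I_a$. Scaling back leaves the central inequalities in (3) unchanged. By (2), it costs at most a factor of three in the others.

Put $\hat p_0=p_0$ and $\alpha_0=\beta_0=0$. For $a\ge1$, put $\hat p_a(\lambda)=p_a(\lambda)+\alpha_a+\beta_a\lambda$, where the real numbers $\alpha_a,\beta_a$ make $\hat p_a$ and $\hat p_{a-1}$ agree at $\lambda_{j_{a-1}}$. We take $\beta_a=0$ if this eigenvalue is real.

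By interpolation there is a real polynomial $p$ with $p(\lambda_l)=\hat p_a(\lambda_l)$ whenever $j_{a-1}\le l\le j_a$, and with $p(\lambda_l)=0$ for any remaining $l$. All of $|p|,|\alpha_a|,|\beta_a|$ are at most $CK_k$. On $I_a$ we have $g-p(A)y=u_a+e_a$, where
$$u_a=(g-p_a(A)y)-(\alpha_ax+\beta_a\dot x),$$
$$e_a=\alpha_a(x-y)+\beta_a(\dot x-\dot y)+(\hat p_a-p)(A)y.$$

Let $\chi_a$ be a smooth cutoff supported in $I_a$, equal to $1$ within distance $L$ of $\Omega_a$, with derivatives bounded by constants. Then $N_x(\chi_au_a)\le CK_k$ on $[0,\infty)$. For the first term of $u_a$ this follows as in (4). For the second term, which occurs only when $|x|\le2$, use $\tau=\chi_a\beta_a$ and (2). The function $(1-\sum_a\chi_a)(g-p(A)y)$ is covered by (9).

We have thus written $g=p(A)y+u+e$, with $|p|+N_x(u)\le CK_k$ and $e=\sum_a\chi_ae_a$. By (10),
$$\|e\|_{r_T,y}\le C_TK_k\big(\|x-y\|_{r_T+1,y}+e^{-\gamma(\ell-T)}\big).$$
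Choose $\Theta(T,K_k)$ so large that $\ell\ge2T$ and the second term contributes at most $1/4$. Put $r=1+\max_{k<n}r_{T_k}$, and choose $K$ so large that the first term contributes at most $1/4$ for every $k<n$. Iteration as in item 1 of Prop. 4.2 gives (8), after enlarging $K$. ∎

We call a matrix satisfying the hypothesis of Prop. 5.1 *certified*. We next integrate (8), following the homotopy method of Thom and Mather for the stability of smooth maps.

**Proposition 5.2.** *Let $A$ be certified, with $r$ and $K$ as above. There is $\delta>0$, computable from $\Lambda,r,K$, such that every smooth $x$ with $\|x-y\|_{r,y}\le\delta$ for some $y\in\mathcal Y$ is equivalent to a trajectory.*

**Proof.** Put $g=x-y$. For $s\in[0,1]$ and $|q|\le2K\delta$, let
$$x_{s,q}=y+q(A)y+(1-s)g.$$
Choose $\delta$ so that $\|x_{s,q}-y\|_{r,y}\le1/K$ for all such $s,q$. The sets
$$F(s,q)=\{p:\ |p|\le K\delta,\ N_{x_{s,q}}(g-p(A)y)\le K\delta\}$$
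are convex, and they are nonempty by (8). The graph of $F$ is closed by lower semicontinuity. Let $q(s)$ be given by Theorem 2.2, and write $x_s=x_{s,q(s)}$. Then $x_0=x$, and $x_1$ is a trajectory.

For almost every $s$ there is a function $\tau_s$ witnessing $N_{x_s}(g-q'(s)(A)y)\le K\delta$. The witnesses lie in a compact metrizable space of Lipschitz functions, and they depend on $(s,q,p)$ with closed graph. By the Kuratowski–Ryll-Nardzewski selection theorem, we may take $\tau_s$ measurable in $s$.

Solve $\partial_s\varphi_s(t)=\tau_s(\varphi_s(t))$ with $\varphi_0(t)=t$. The fields $\tau_s$ are uniformly bounded, uniformly Lipschitz, and zero at $0$. Hence each $\varphi_s$ is an increasing homeomorphism of $[0,\infty)$. For fixed $t$ and $i$, the Lipschitz function $w(s)=f_i(x_s(\varphi_s(t)))$ satisfies, almost everywhere,
$$|w'(s)|=\big|c_i^{\mathsf T}\big(g-q'(s)(A)y-\tau_s\dot x_s\big)(\varphi_s(t))\big|\le K\delta|w(s)|.$$
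By Gronwall's inequality, $w$ is either identically zero or never zero. Therefore $\operatorname{sg}x(t)=\operatorname{sg}x_1(\varphi_1(t))$. ∎

It remains to bring a pseudo-trajectory close to a trajectory. The next statement is a version of Lipschitz shadowing for structurally stable flows (Pilyugin, 1997), applied to the flow on directions. We give a direct proof with computable constants.

**Proposition 5.3.** *Let $A\in\mathcal N_\Lambda$ and $\eta\le1/C_r$. Every $(r,\eta)$-pseudo-trajectory starting in $\mathcal X$ is equivalent to a smooth curve $\hat x$ with $\|\hat x-y\|_{r,y}\le C_r\eta$ for some $y\in\mathcal Y$.*

**Proof.** Let $x$ be the pseudo-trajectory and $e$ its defect. Almost everywhere, $\frac{d}{dt}|x|\le(\sigma_d+\eta)|x|$. So $|x|$ decreases exponentially when $\eta$ is small. By (2) we may rescale so that $1\le|x(0)|\le R$. Then $|x|\le1$ after a constant time $t_*$.

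Define an index $j(t)$ as follows. Start with a dominant index $j$. Keep it until $|x_j|=|x|/2$, then switch to a dominant index and repeat. While $j$ is kept, for $l<j$ the ratio $|x_l|/|x_j|$ starts at most at $1$. Its logarithmic derivative is at most $-\gamma+4\eta<0$ whenever the ratio is at least $1$. Hence every switch increases the index, and there are fewer than $n$ switches.

We next remove the defect in mode $j=j(t)$. Solve
$$\alpha x_j+\beta\dot x_j=-e_j$$
for real functions $\alpha,\beta$, taking $\beta=0$ if $E_j$ is a line. In the scalar coordinate on $E_j$ this reads $\alpha+\beta(\lambda_j+\zeta)=-\zeta$, where $\zeta=e_j/x_j$. So $\alpha$, $\beta$ and their first $r$ derivatives are bounded by $C_r\eta$.

Multiply both functions by a smooth cutoff with bounded derivatives that vanishes on $[0,t_*]$ and near the switches. We choose it equal to $1$ outside a set of total length at most $C$. Define a new time $\hat t$ and a curve $\hat x(\hat t)=a(t)x(t)$ by
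$$\frac{dt}{d\hat t}=1+\beta,\qquad\frac{d\log a}{d\hat t}=\alpha,\qquad \hat t(0)=0,\quad a(0)=1.$$
The defect of $\hat x$ is $a(\alpha x+\beta\dot x+e)$. Thus $\hat x$ is an $(r,C_r\eta)$-pseudo-trajectory, and its norm decreases. It equals $x$ until time $t_*$, after which both curves lie in the unit ball. By (2), they are equivalent.

We now drop the hats. We have $e_{j(t)}(t)=0$ outside an exceptional set of length at most $C$. Since $|x|/2\le|x_{j(t)}|\le|x|$ and there are fewer than $n$ switches,
$$|x(u)|\le C|x(t)|\exp\int_t^u\sigma_{j(v)}\,dv\quad\text{for all } t,u\ge0.\tag{11}$$

For each mode $l$, let $s_l=\inf\{t:j(t)\ge l\}$. Put $y_l(t)=e^{A(t-s_l)}x_l(s_l)$ if $s_l<\infty$, and $y_l=0$ otherwise. In the latter case $e^{-At}x_l(t)\to0$ by (11). So in both cases
$$x_l(t)-y_l(t)=\int_{s_l}^te^{A(t-u)}e_l(u)\,du.$$
By (11) and the choice of $s_l$, the integrand has norm at most
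$$C_r\eta|x(t)|\exp\int_u^t(\sigma_l-\sigma_{j(v)})\,dv\ \le\ C_r\eta|x(t)|\,e^{-\gamma\mu(u)},$$
where $\mu(u)$ is the length of the set of times $v$ between $u$ and $t$ with $j(v)\ne l$.

The integral of $e^{-\gamma\mu(u)}$ over the times with $j(u)\ne l$ is at most $1/\gamma$. Times with $j(u)=l$ contribute only on the exceptional set. Hence $y=\sum_ly_l$ satisfies $|x-y|\le C_r\eta|x|$. For small $\eta$ this gives $|x|/2\le|y|\le2|x|$, and so $y\in\mathcal Y$. The bounds on derivatives follow from $(x-y)'=A(x-y)+e$. ∎

## 6. Generating the finite abstraction

We now place a finite TS between the trajectories and the pseudo-trajectories.

**Proposition 6.1.** *Let $A\in\mathcal N_\Lambda$, $r\ge1$ and $\eta>0$. There is a finite TS whose language contains $\mathcal L(A)$, and each of whose words is the word of the zero trajectory or of an $(r,\eta)$-pseudo-trajectory starting in $\mathcal X$. It is computable when $A$ and $\eta$ are rational.*

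**Proof.** For $\xi\ne0$ put $\xi^\circ=\xi/\min(1,|\xi|)$. This operation preserves signs. By Prop. 4.1 with $T=2$, and by (2), there is a constant $\kappa$ with the following property. Every trajectory with $1\le|y(0)|\le R$ has a time $\theta\in[1,2]$ at which
$$y(\theta)^\circ\in\Sigma=\{\xi:\ 1\le|\xi|\le R,\ |f_i(\xi)|\ge\kappa\text{ for all } i\}.$$

We will choose a small rational $\varepsilon$ and then a large integer $D$. Let $Q$ be a finite $\varepsilon$-dense subset of $\Sigma$. A *segment* is a polynomial curve $P$ of degree at most $D$, on an interval $[0,\theta]$ with $1\le\theta\le2$, such that
$$1/2\le|P(0)|\le2R,\qquad\|\dot P-AP\|_r\le\varepsilon.$$
For small $\varepsilon$, Gronwall's inequality gives $1/C\le|P|\le C$. The norm then decreases along the segment, by a definite factor in total.

Form a graph on $Q$ and one extra initial vertex. Draw an edge from $v\in Q$ to $v'\in Q$, labeled by a finite word, if some segment with this word satisfies
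$$|P(0)-v|\le2\varepsilon,\qquad|P(\theta)^\circ-v'|\le2\varepsilon.$$
For edges leaving the initial vertex, replace the first condition by $P(0)\in\mathcal X$. Labels have length at most $2mD+1$, so the graph is finite. For rational $A$, Tarski's theorem lets us find $Q$ with algebraic coordinates and decide which edges exist. An infinite path from the initial vertex yields a word by concatenating its labels and merging repeated letters as in Def. 2.2.

*Every nonzero trajectory from $\mathcal X$ gives a path.* Replace $y(0)$ by $y(0)^\circ$. Follow the trajectory until a time $\theta$ as above, restart from $y(\theta)^\circ$, and repeat. This does not change the signs. At each restart, choose a vertex within distance $\varepsilon$.

For each piece $y$, apply item 3 of Prop. 4.2 with $T=2$, $x=y$, and $z$ a Taylor polynomial of $y$. The polynomial curve $z+H_y(y-z)$ has the same signs as $y$ at every time. As the degree grows, it converges to $y$ in $C^{r+1}$, uniformly and at a computable rate. For a computable $D$, it is therefore a segment that gives the required edge.

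*Every path gives a pseudo-trajectory.* Let $P_0,P_1,\dots$ be segments for its edges, with durations $\theta_k$. Put $\mu_0=1$ and $\mu_{k+1}=\mu_k\min(1,|P_k(\theta_k)|)$. Concatenate the curves $\mu_kP_k$.

If a segment ends in the open unit ball, then the next one starts with norm at most $1+4\varepsilon$ and also ends in that ball. Hence $\mu_k<1$ implies $|P_k|\le2$. By (2), $\mu_kP_k$ has the same signs as $P_k$.

Consider the junction between segments $k$ and $k+1$, at a vertex $v$. Let $z$ be the exact solution passing through $v$ at that time. After division by $\mu_{k+1}$, both sides are within $C_r\varepsilon$ of $z$ in $C^{r+1}$. Since $v\in\Sigma$, all three curves have the sign vector of $v$ within a constant time of the junction, provided $\varepsilon$ is small. By (2), this remains true after multiplication by $\mu_{k+1}$.

Within this time interval, blend both sides into $\mu_{k+1}z$ with a fixed smooth cutoff. Sets of constant sign vector are convex, so no sign changes. The result is a smooth $(r,C_r\varepsilon)$-pseudo-trajectory, starting in $\mathcal X$, with the word of the path. We choose $\varepsilon$ so that $C_r\varepsilon\le\eta$.

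*Conversion to a TS.* Subdivide each edge into states, one for each letter. The first states of edges leaving the initial vertex are initial. To merge repetitions, join a state to each differently labeled state that can be reached from it through states with its own label. If an infinite path with constant label starts at a state, add a copy of that state with the same predecessors and initial status, whose only outgoing transition is a self-loop. Finally, add an initial state with a self-loop and label $h(0)$. ∎

The construction is summarized in Alg. 1.

**Algorithm 1. Abstraction algorithm**

*Input:* a rational Hurwitz matrix $A$, the polytope $\mathcal X$, and the regions.

*Output:* a finite TS with language $\mathcal L(A)$.

1. Enumerate the tuples $(\Lambda,K_0',\dots,K_{n-1}')$ of positive integers.
2. For each tuple, compute successively $K_k=C^*_{T_k}K_k'$ and $T_{k+1}=\Theta(T_k,K_k)$.
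3. Stop at the first tuple for which $A\in\mathcal N_\Lambda$ and $\mathtt{Test}(T_k,K_k')$ holds for all $k<n$.
4. Compute $r$ and $\delta$ from Props. 5.1 and 5.2. Choose a rational $\eta>0$ with $C_r\eta\le\min(1,\delta)$, where $C_r$ is the constant of Prop. 5.3.
5. Return the TS of Prop. 6.1.

**Proof of Theorems 3.1 and 3.2.** Let $\mathcal G$ be the set of matrices $A_0$ for which there are a tuple as in Alg. 1 and a neighborhood $U\subseteq\mathcal N_\Lambda$ of $A_0$, all of whose members are $(T_k,K_k')$-transversal for $k<n$. This set is open.

Suppose that $A_0\in\mathcal N_\Lambda$ avoids the null sets of Prop. 4.3 for all integers $T\geq 2$. We can then choose $K_0',K_1',\dots$ successively so that $A_0$ is $(T_k,K_k'/4)$-transversal. By Prop. 4.4, $A_0\in\mathcal G$. The sets $\mathcal N_\Lambda$ exhaust $\mathcal N$, so $\mathcal G$ has full measure.

All matrices in a neighborhood $U$ as above are certified by the same data. Props. 5.2 and 5.3 thus apply throughout $U$, with the same $r$ and $\eta$, chosen as in step 4. This proves Theorem 3.2.

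For these $r$ and $\eta$, every word of the TS in Prop. 6.1 belongs to $\mathcal L(A)$. Its language is therefore exactly $\mathcal L(A)$, which proves item 1 of Theorem 3.1.

A nonzero trajectory $x$ of $A'$ has defect $(A'-A)x$ with respect to $A$. If $U$ is small enough, then for all $A,A'\in U$ such a trajectory is an $(r,\eta)$-pseudo-trajectory of $A$. Hence $\mathcal L(A')\subseteq\mathcal L(A)$. Symmetry gives item 2.

By Prop. 4.4, Alg. 1 halts for every rational $A\in\mathcal G$. By the same proposition, $A$ is certified whenever the algorithm halts, and the argument for item 1 then shows that the output is correct. This proves item 3. ∎

## 7. System verification with Linear Temporal Logic formulas

We interpret Linear Temporal Logic (LTL) formulas over the words of Def. 2.2. The next operator therefore refers to the next change of observation, if there is one.

**Proposition 7.1.** *Let $A\in\mathcal G$ be rational. Given an LTL formula $\phi$ and $\pi\in\Pi$, one can decide whether all trajectories starting in $\mathcal X\cap\mathcal R_\pi$ satisfy $\phi$, and whether some such trajectory does.*

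**Proof.** Run Alg. 1. On the resulting finite TS, model check the formulas $\pi\Rightarrow\phi$ and $\pi\Rightarrow\neg\phi$ (Clarke, Grumberg and Peled, 1999). ∎

**Remark 7.1.** For $A\in\mathcal G$, one robustness margin serves all formulas. If a smooth matrix function $\Delta(t)$ and its first $r$ derivatives are uniformly small, then the nonzero solutions of $\dot x=(A+\Delta(t))x$ are $(r,\eta)$-pseudo-trajectories. By Theorem 3.2, the solutions starting in $\mathcal X$ satisfy every formula that holds for (1).

The following examples show why the assumptions of Theorem 3.1 are needed. The first two use the fact that a nonempty $\omega$-regular language contains an ultimately periodic word.

**Example 7.1 (exceptional matrices).** Let
$$A=\operatorname{diag}\left(\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\begin{pmatrix}-2&-2\\1&-2\end{pmatrix}\right),$$
and observe whether the first and third coordinates are positive. Consider the words in which both observations change infinitely often. In each such word, the ratio of their numbers of changes tends to $\sqrt2$, so none is ultimately periodic. Hence $\mathcal L(A)$ is not $\omega$-regular, and Prob. 3.1 has no solution.

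**Example 7.2 (discrete time).** Let $x_{k+1}=Ax_k$ in the plane, with eigenvalues $\rho e^{\pm i\omega}$, where $0<\rho<1$ and $\omega/\pi$ is irrational. Observe, at every step, a half-plane bounded by a line through the origin. Every nonzero trajectory shows both letters infinitely often along every arithmetic progression of times. So the language is not $\omega$-regular. These matrices form a set of positive measure. Thus the target set of Ding, Lazar and Belta (2012) cannot in general be removed in discrete time, even for generic matrices.

**Example 7.3 (saddles).** Let $A$ be any matrix close to
$$\operatorname{diag}\left(\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\begin{pmatrix}1&1\\-1&1\end{pmatrix}\right).$$
Observe $\partial\mathcal X$ and the signs of the two entries of $z=(I_2\ \ I_2)x$. The stable mode turns $z$ counterclockwise, and the unstable mode turns it clockwise.

Take a trajectory starting on $\partial\mathcal X$ whose unstable component has norm $e^{-s}$. Outside a time window of bounded length, one mode dominates the other. Before the last visit to $\partial\mathcal X$, the output therefore makes $as+O(1)$ counterclockwise turns and then $bs+O(1)$ clockwise turns, where $a,b>0$ depend only on $A$. Eventually it turns clockwise forever.

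In a finite TS, some state would repeat during the first phase when $s$ is large. Repeating that loop would lengthen the first phase arbitrarily while leaving the second unchanged, which no trajectory does. So Prob. 3.1 has no solution on an open set of unstable matrices.

## 8. Conclusions and final remarks

We showed that, for fixed rational polyhedral observations, almost every stable continuous-time linear system has a finite abstraction with exactly the same untimed language, including its behavior at the equilibrium. On an open set of full measure, the language is insensitive to small changes of the matrix, and the abstraction is computable from rational data.

We have not bounded the size of the abstraction or the running time of Alg. 1. The algorithm may run forever outside $\mathcal G$, and we do not know whether membership in $\mathcal G$ is decidable. These questions, and the extension to stable nonlinear systems, remain open.
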